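\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Tr}{\operatorname{Tr}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propo}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title[Polynomials in nonhomogeneous Gaussian matrices]{Sharp norm estimation for polynomials in nonhomogeneous Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X_1,\dots,X_m$ be independent Gaussian matrices with independent entries and arbitrary variance profiles. Let $F$ be any noncommutative polynomial of degree $k$ in these matrices, their transposes and deterministic diagonal matrices. We prove that
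\[
\E\norm{F}\asymp\sum_{j=0}^k\max_{i\ge1}\sigma_j^*(i)\log^{j/2}(i+1),
\]
where the $\sigma_j^*(i)$ are explicit Euclidean norms of Hermite coefficients of $F$ and the constants depend only on the degree and the number of monomials. We also determine all moments of $\norm F$ and the even Schatten moments. The linear case is the theorem of Lata{\l}a, van Handel and Youssef, and the case $F=XX^T-\E XX^T$ is the heteroskedastic covariance problem. No condition is imposed on the profiles, and the monomials may cancel in any way.
\end{abstract}

\maketitle

\section{Introduction}

The norm of a matrix with independent Gaussian entries $X_{uv}=b_{uv}g_{uv}$ is known up to universal constants. Following work of Bandeira and van Handel \cite{BvH}, Lata{\l}a, van Handel and Youssef \cite{LvHY} proved a formula that can be written as
\begin{equation}\label{lvhy}
\E\norm X\asymp\sigma_R+\sigma_C+\max_{i\ge1}b^*(i)\sqrt{\log(i+1)}.
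\end{equation}
Here $\sigma_R$ and $\sigma_C$ are the largest Euclidean norms of a row and of a column of $(b_{uv})$, and $b^*(i)$ is the $i$th largest of the $|b_{uv}|$. See \cite{Meller} for a recent extension to other distributions.

Many matrices of interest are polynomials in such matrices, and \eqref{lvhy} does not determine their size. A product can be far smaller than the product of the norms, and a sum can be far smaller than its terms. The basic example from statistics is $XX^T-\E XX^T$. Cai, Han and Zhang \cite{CHZ} bounded its expected norm by a multiple of $\sigma_R\sigma_C+\sigma_C^2$ plus terms that are logarithmic in the dimension. Under a condition on the profile, Santos \cite{Santos} replaced $\sigma_R\sigma_C$ by the fourth-moment parameter
\[
\max_u\Big(\sum_{v,w}b_{uw}^2b_{vw}^2\Big)^{1/2},
\]
and proved lower bounds that match the leading terms.

Two general methods apply to other polynomials. Intrinsic freeness \cite{BBvH,BCSvH} compares the matrix with a free model. It is very accurate when the individual variances are small, but its error depends on the dimension and can exceed the norm being estimated. Matrix chaos inequalities \cite{BLNvH} have no such restriction, but in general lose powers of the logarithm of the dimension. For graph matrices \cite{AMP}, the exact power of the logarithm was recently found by Xu, Fu, Qiao and Tao \cite{XFQT}, in models where the weights of each random array are of a common order. To our knowledge, no analogue of \eqref{lvhy} has been available for general polynomials with arbitrary profiles. This paper proves one.

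Let $X_1,\dots,X_m$ be $n\times n$ matrices with entries $(X_\alpha)_{uv}=b_{\alpha uv}g_{\alpha uv}$, where the $b_{\alpha uv}$ are real numbers and the $g_{\alpha uv}$ are independent standard Gaussian variables. A \emph{monomial} of degree $d\ge0$ is a product
\[
D_0Y_1D_1\cdots Y_dD_d,\qquad Y_l\in\{X_1,X_1^T,\dots,X_m,X_m^T\},
\]
with arbitrary deterministic real diagonal matrices $D_l$. A \emph{polynomial of size $k$} is a sum $F$ of at most $k$ monomials of degree at most $k$ in $m\le k$ matrices. Rectangular matrices are included by padding with zeros, and symmetric ones by taking $X+X^T$. The matrix $\E F$ is always diagonal, so $F-\E F$ is again a polynomial.

We call the elements of $[n]$ \emph{vertices}. A triple $e=(\alpha,u,v)$ is an \emph{edge} of color $\alpha$ with endpoints $u,v$, and $\partial_e=\partial/\partial g_e$. An \emph{index} of order $d\ge0$ is a list $\omega=(s,t;e_1,\dots,e_d)$ of two vertices and $d$ edges. We put
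\[
\partial_\omega F=\partial_{e_1}\cdots\partial_{e_d}F_{st}.
\]
Up to normalization, the numbers $\E\partial_\omega F$ are the Hermite coefficients of the entries of $F$. The index $\omega$ has $2d+2$ \emph{ports}, each occupied by a vertex: $s$, $t$ and the two endpoints of each edge. Let $I$ be a multiset of vertices with multiplicities $I(v)$. We write $\omega\succeq I$ if every vertex $v$ occupies at least $2I(v)$ ports of $\omega$. Our parameters are
\begin{align*}
&\bullet\ \sigma(I)^2=\sum_{\omega\succeq I}(\E\partial_\omega F)^2;\\
&\bullet\ \sigma_j^*(1)\ge\sigma_j^*(2)\ge\cdots,\ \text{the rearrangement of }\big(\sigma(I)\big)_{|I|=j+1}.
\end{align*}
A walk uses two ports at each visit to a vertex. Thus $\sigma(I)^2$ measures the $L^2$ mass of the part of $F$ that visits each $v$ at least $I(v)$ times.

\begin{thm}\label{main}
For every polynomial $F$ of size $k$,
\begin{equation}\label{maineq}
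\E\norm F\asymp\sum_{j=0}^k\max_{i\ge1}\sigma_j^*(i)\log^{j/2}(i+1).
\end{equation}
More generally, for every $q\ge1$,
\begin{equation}\label{momenteq}
(\E\norm F^q)^{1/q}\asymp\sum_{j=0}^k\max_{i\ge1}\sigma_j^*(i)\,(q+\log i)^{j/2}.
\end{equation}
The implied constants depend only on $k$.
\end{thm}

For $F=X$, the terms $j=0$ and $j=1$ give \eqref{lvhy}. For $F=XX^T-\E XX^T$, the term $j=0$ is the leading term of \cite{Santos}, and the other two give the correct form of the error. For fixed $k$, the right side of \eqref{maineq} can be computed from the data in time polynomial in $n$.

The same parameters determine the Schatten norms $\norm F_{S_p}^p=\Tr(FF^T)^{p/2}$.

\begin{thm}\label{schatten}
For every polynomial $F$ of size $k$ and every even $p\ge2$,
\[
(\E\norm F_{S_p}^p)^{1/p}\asymp\sum_{j=0}^kp^{j/2}\Big(\sum_{|I|=j+1}\sigma(I)^p\Big)^{1/p}.
\]
The implied constants depend only on $k$.
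\end{thm}

We do not track the constants, so these results do not replace estimates with a sharp leading constant such as those of \cite{BBvH,BCSvH}. Some dependence on the number of monomials is necessary (Example \ref{manyterms}).

\subsection{Main ideas of the proof}

We first treat a decoupled sum over paths with arbitrary coefficients. In each term of its moment expansion, we sum over a vertex using the first and the last path that contain it. For a suitable order of the paths, every path keeps at least one vertex fixed. This gives a comparison with standard Gaussian matrices of small dimension, in the manner of \cite{BvH}. To pass to the operator norm we group the vertices into levels of doubly exponential size, as in \cite{LvHY}, and prove that the resulting pieces are almost orthogonal.

The Hermite expansion of $F$ contains more than paths. Integrating out repeated variables can disconnect a walk, and the detached components act as random coefficients. Since different monomials may cancel, we must control these coefficients by $F$ itself. We use an iterated Poincar\'e inequality, as Adamczak and Wolff \cite{AW} do for scalar functions. The main new step is Lemma \ref{key}. It implies that the gradient of the part of $F$ that visits $I$ is controlled by the parts that make further visits, and this closes an induction on $|I|$.

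For the lower bound, each visit after the first splits off a scalar factor, and each scalar factor contributes $\sqrt p$ to the $p$th moment. The same mechanism produces the logarithms in \cite{XFQT}, and our conditioning is similar to theirs. Lemma \ref{growth} shows that the gain survives cancellation.

\subsection{Outline of the paper}
Section \ref{proofs} contains the upper bounds in \eqref{maineq} and Theorem \ref{schatten}. Section \ref{examples} evaluates the formulas in several cases. Section \ref{lower} proves the matching lower bounds and deduces \eqref{momenteq}.

\bigskip
\textit{Notation.} The constants $C,c>0$ and those implied by $\lesssim$, $\asymp$ and $O(1)$ depend only on $k$. We write $\norm\cdot$ for the operator norm and $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. For multisets, $|I|$ is the size with multiplicity, $I+J$ adds multiplicities, and $I+u=I+\{u\}$. The coordinate vectors are $\mathbf e_s$, and $E_{st}=\mathbf e_s\mathbf e_t^T$.

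\section{Proofs}\label{proofs}

\subsection{Preliminaries}

Let $g,g^1,g^2,\dots$ be independent copies of a standard Gaussian vector. For a polynomial $G=G(g)$ with values in a finite-dimensional normed space, put
\[
G^{(d)}=\sum_{e_1,\dots,e_d}\partial_{e_1}\cdots\partial_{e_d}G(g)\,g^1_{e_1}\cdots g^d_{e_d}.
\]
We write $\norm G_{L^p}$ for the $L^p$ norm of the norm of $G$. For tensors this refers to the Euclidean norm. The following facts are standard.

\begin{lemma}\label{gauss}
Let $G$ have degree at most $k$ and let $p\ge1$.
\begin{enumerate}
\item[(a)] $\norm G_{L^{2p}}\lesssim\norm G_{L^p}$, and the norm of $G$ is at least $\frac12\norm G_{L^p}$ with probability at least $e^{-Cp}$.
\item[(b)] $\max_d\norm{G^{(d)}}_{L^p}\lesssim\norm G_{L^p}\lesssim\sum_{d=0}^k\norm{\E_gG^{(d)}}_{L^p}$.
\item[(c)] If the norm is Euclidean and $p\ge2$, then
\[
\norm G_{L^p}\le\norm G_{L^2}+C\sqrt p\,\Big\|\sup_{|\Theta|\le1}\Big(\sum_e\langle\partial_eG,\Theta\rangle^2\Big)^{1/2}\Big\|_{L^p}.
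\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is hypercontractivity \cite[Section 3.2]{dlPG} followed by the Paley--Zygmund inequality. Next, $t\mapsto G(g\cos t+g^1\sin t)$ is a trigonometric polynomial of degree at most $k$. Its derivative $G^{(1)}$ at zero is a fixed linear combination of $2k+1$ of its values, each distributed as $G$. Iteration gives the first inequality in (b).

The Maurey--Pisier inequality \cite[Theorem 2.2]{Pisier} states that $\norm{G-\E G}_{L^p}\le\frac\pi2\norm{G^{(1)}}_{L^p}$ for locally Lipschitz $G$ with values in a normed space. Applying it conditionally to $G,G^{(1)},\dots,G^{(k)}$ gives the second inequality in (b). Applying it to $|G|$ gives (c).
\end{proof}

We also use the Cotlar--Stein lemma \cite[Lemma 18.6.5]{Hor}:
\begin{equation}\label{cotlar}
\Big\|\sum_\ell M_\ell\Big\|\le\max_\ell\sum_{\ell'}\big(\norm{M_\ell^TM_{\ell'}}^{1/2}+\norm{M_\ell M_{\ell'}^T}^{1/2}\big).
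\end{equation}
An index of order at most $k$ satisfies $\omega\succeq I$ for only $O(1)$ multisets $I$. Hence, for every $I$ and $j$,
\begin{equation}\label{mass}
\sum_{|J|=j}\sigma(I+J)^2\lesssim\sigma(I)^2.
\end{equation}

\subsection{The upper bounds}

The induction requires tensors as well as matrices. Let $V\subset[n]$ and $r\le k+2$. Let $T=(T_x)_{x\in V^r}$ be a polynomial of degree at most $k$ in the variables $g_{\alpha uv}$ with $u,v\in V$. We call $T$ \emph{covariant} if, for all signs $(\varepsilon_v)_{v\in V}$, the substitution $g_{\alpha uv}\mapsto\varepsilon_u\varepsilon_vg_{\alpha uv}$ multiplies $T_x$ by $\varepsilon_{x_1}\cdots\varepsilon_{x_r}$. The matrix $F$ is covariant because diagonal matrices commute.

Indices $\omega=(x;e_1,\dots,e_d)$, their $r+2d$ ports and the relation $\omega\succeq I$ are defined as before. The first $r$ ports are the \emph{legs}. Covariance implies that
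\begin{equation}\label{even}
\E\partial_\omega T=0\quad\text{unless every vertex occupies an even number of ports of }\omega.
\end{equation}
For $R\subset[r]$, let $T^R$ be $T$ viewed as a matrix whose rows are indexed by the legs in $R$ and whose columns are indexed by the other legs. Let $\E_I$ integrate only the variables $g_e$ with an endpoint in $I$, and define the random variable
\[
Z_T(I)=\Big(\sum_{\omega\succeq I}(\E_I\partial_\omega T)^2\Big)^{1/2}.
\]
Finally, put $p_I=2\lceil\log(1+\max I)\rceil$, where $\max I$ is the largest vertex of $I$. The upper bounds follow from two propositions.

\begin{propo}\label{global}
Let $T$ be covariant, with $r$ even, and let $|R|$ be odd. For every even $p\ge2$,
\[
(\E\norm{T^R}_{S_p}^p)^{1/p}\lesssim\sum_{j\ge0}p^{j/2}\Big(\sum_{|I|=j+1}\norm{Z_T(I)}_{L^p}^p\Big)^{1/p}.
\]
If $\norm{Z_T(I)}_{L^{p_I}}\le\theta p_I^{-(|I|-1)/2}$ for all nonempty $I$, then $\E\norm{T^R}\lesssim\theta$.
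\end{propo}

\begin{propo}\label{local}
Let $F$ be a polynomial of size $k$. For every nonempty $I$ and every even $p\ge2$,
\[
\norm{Z_F(I)}_{L^p}\lesssim\sum_{j\ge0}p^{j/2}\Big(\sum_{|J|=j}\sigma(I+J)^p\Big)^{1/p}.
\]
\end{propo}

\begin{proof}[Proof of the upper bounds in \eqref{maineq} and Theorem \ref{schatten}]
Take $T=F$ and $R=\{1\}$ in Proposition \ref{global} and insert Proposition \ref{local}. A multiset of size at most $k+1$ can be written as $I+J$ in $O(1)$ ways, so we obtain the upper bound in Theorem \ref{schatten}.

Let $\theta$ be the right side of \eqref{maineq}. We renumber the vertices in rounds. In round $i$ we take the multiset of rank $i$ of each size and list those of its vertices that have not yet been listed. A multiset of rank $i$ then has $\max I\le(k+1)^2i$. Therefore
\[
\sigma(I)\lesssim\theta p_I^{-(|I|-1)/2}\quad\text{for all nonempty }I.
\]
Fix $I$ and $j\le k$, and put $p=p_I$ and $\tau=\theta p^{-(|I|+j-1)/2}$. Since $p_{I+J}\ge p$, we have $\sigma(I+J)\lesssim\tau$ whenever $|J|=j$. By \eqref{mass},
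\[
\sum_{|J|=j}\sigma(I+J)^p\le(C\tau)^{p-2}C\sigma(I)^2\le(C'\tau)^pp^j.
\]
As $p^{j/p}=O(1)$, Proposition \ref{local} gives $\norm{Z_F(I)}_{L^p}\lesssim\theta p^{-(|I|-1)/2}$. Proposition \ref{global} now yields $\E\norm F\lesssim\theta$.
\end{proof}

\subsection{Sums over paths}

Let $0\le h=O(1)$, let $G^1,\dots,G^h$ be independent $n\times n$ matrices with independent standard Gaussian entries, and let $a$ be any real array. Consider
\begin{equation}\label{pathsum}
M=\sum_{v_0,\dots,v_h\in[n]}a(v_0,\dots,v_h)\,G^1_{v_0v_1}\cdots G^h_{v_{h-1}v_h}E_{v_0v_h}.
\end{equation}
We regard $v_i$ as a vertex of the $i$th of $h+1$ disjoint copies of $[n]$, called \emph{layers}. For a set $P$ of layers, put $a_P(v_P)=(\sum_{v_{P^c}}a(v)^2)^{1/2}$.

\begin{lemma}\label{path}
For every even $p\ge2$,
\[
(\E\norm M_{S_p}^p)^{1/p}\lesssim\sum_{P\ne\varnothing}p^{(|P|-1)/2}\Big(\sum_{v_P}a_P(v_P)^p\Big)^{1/p}.
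\]
If $a_P(v_P)\le\theta\,(\log(1+\max v_P))^{-(|P|-1)/2}$ for all $P\ne\varnothing$ and all $v_P$, then $\E\norm M\lesssim\theta$.
\end{lemma}

\begin{proof}
\textit{Step 1: the moment expansion.} Expand $\Tr(MM^T)^{p/2}$ over $p$ paths $v^1,\dots,v^p$. The trace identifies their initial vertices according to the pairing $\pi_0=\{2,3\},\dots,\{p,1\}$, and their final vertices according to $\pi_{h+1}=\{1,2\},\dots,\{p-1,p\}$. Wick's formula introduces a pairing $\pi_i$ of $[p]$ for each $G^i$. A \emph{class} in layer $i$ is a connected component of $\pi_i\cup\pi_{i+1}$; it has at least two elements. We obtain
\[
\E\norm M_{S_p}^p=\sum_{\pi=(\pi_1,\dots,\pi_h)}\ \sum_{\text{labels}}\ \prod_{l=1}^pa(v^l),
\]
where each class receives a label in its layer, and $v^l_i$ is the label of the class of $l$ in layer $i$. Let $N(\pi)$ be the total number of classes. Take $a=1$ and $n=p$, and recall that a standard $p\times p$ Gaussian matrix satisfies $\E\norm G^p\le(C\sqrt p)^p$. This gives
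\begin{equation}\label{count}
\sum_\pi p^{N(\pi)}=\E\norm{G^1\cdots G^h}_{S_p}^p\le C^pp^{1+hp/2}.
\end{equation}

Fix $\pi$, a linear order on $[p]$, and the labels of some of the classes. Let $P_l$ be the set of layers in which either the class of $l$ has a fixed label, or $l$ is neither first nor last in its class. For any arrays $a^1,\dots,a^p$, we claim that
\begin{equation}\label{firstlast}
\sum_{\text{remaining labels}}\ \prod_l|a^l(v^l)|\le\prod_l\max a^l_{P_l}.
\end{equation}
Multiply the factors in the given order, and sum over each free label as soon as the last element of its class is reached. The partial result is a function $\psi$ of the free labels of the classes that have begun and not ended. The step corresponding to $l$ has the form
\[
\psi'(x',y)=\sum_x\psi(x,y)\,|a^l(x,x',y)|,
\]
where $x$ labels the classes that end at $l$, $x'$ those that begin at $l$, and $y$ the others. By Cauchy--Schwarz, the Euclidean norms satisfy $|\psi'|\le|\psi|\max a^l_{P_l}$. This proves \eqref{firstlast}.

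\textit{Step 2: fixing one class.} Suppose that $p^{(|P|-1)/2}a_P\le\rho$ for all $P\ne\varnothing$. Fix the label of one class, and choose distinct elements $l_1,l_2$ of it. They cut the cycle $1,\dots,p$ into two arcs. Order $[p]$ by listing $l_1$, then one arc, then the other, and finally $l_2$, traversing each arc from $l_1$ towards $l_2$.

Every $P_l$ is then nonempty. This is clear for $l_1$ and $l_2$. For any other $l$, the elements $\pi_0(l)$ and $\pi_{h+1}(l)$ lie on opposite sides of $l$ in the order. Hence so do $\pi_i(l)$ and $\pi_{i+1}(l)$ for some $i$, and this $i$ belongs to $P_l$. Each free class has exactly one first and one last element, so
\[
\sum_l(|P_l|-1)=hp-2(N(\pi)-1).
\]
By \eqref{firstlast}, the sum over the remaining labels is at most
\begin{equation}\label{rooted}
\rho^p\,p^{N(\pi)-1-hp/2}.
\end{equation}

For a vertex $v$ of layer $i$, let $\rho(v)$ be the maximum of $p^{(|P|-1)/2}a_P(v_P)$ over $P\ni i$ and over $v_P$ with $v_i=v$. In each labelling, select a class whose label $v$ maximizes $\rho(v)$. There are at most $(h+1)p$ choices of class. Given the class and $v$, we may restrict $a$ to paths whose vertices $u$ all satisfy $\rho(u)\le\rho(v)$. Then \eqref{rooted} holds with $\rho=\rho(v)$, and \eqref{count} gives
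\[
\E\norm M_{S_p}^p\le C^p\sum_v\rho(v)^p.
\]
This implies the first assertion. If every path in the support of $a$ meets a set $U$, we can instead select a class with label in $U$ and get
\begin{equation}\label{meets}
\E\norm M_{S_p}^p\le C^p\,|U|\max_v\rho(v)^p.
\end{equation}

\textit{Step 3: levels.} For the second assertion assume $\theta=1$. Put $L=h+8$ and $N_\ell=2^{L^\ell}$. Let $U_1$ consist of the vertices numbered at most $N_1$ in all layers. Obtain $U_{\ell+1}$ from $U_\ell$ by adding the vertices numbered at most $N_{\ell+1}$, and all vertices $v$ such that
\[
a_{\{i,i'\}}(u,v)>N_\ell^{-3}\quad\text{for some }u\in U_\ell,
\]
where $i\ne i'$ are the layers of $u$ and $v$. Since $\sum_va_{\{i,i'\}}(u,v)^2\le1$, each $u$ adds at most $hN_\ell^6$ vertices. By induction $|U_\ell|\le N_\ell^2$. The \emph{level} of $v$ is the least $\ell$ with $v\in U_\ell$.

Assign to each path the least $\ell$ such that level $\ell$ occurs on it and level $\ell+1$ does not. Call a layer \emph{low} for the path if its vertex has level at most $\ell$. Low vertices have levels in $[\ell-h,\ell]$, and the other vertices lie outside $U_{\ell+1}$. After splitting $M$ into $O(1)$ parts, we may assume that the set of low layers and the residue of $\ell$ modulo $h+1$ are the same for all paths. Write $M=\sum_\ell M_\ell$ accordingly.

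All vertices $v$ on paths of $M_\ell$ satisfy $\log(1+v)\gtrsim L^\ell$. So \eqref{meets}, with $p=2L^\ell$ and $U=U_\ell$, gives $\Prob(\norm{M_\ell}>Ct)\le t^{-2L^\ell}$. It follows that
\begin{equation}\label{maxlevel}
\E\max_\ell\norm{M_\ell}\lesssim1.
\end{equation}

\textit{Step 4: almost orthogonality.} Let $\ell'\ge\ell+h+1$. Expand
\[
\E|M_\ell^TM_{\ell'}|^2=\E\Tr(M_\ell M_\ell^TM_{\ell'}M_{\ell'}^T)
\]
as in Step 1, with $p=4$, and consider a choice of pairings that contributes. In a low layer, paths $1,2$ and paths $3,4$ have different levels, so the classes are $\{1,2\}$ and $\{3,4\}$. Since $\pi_0\ne\pi_{h+1}$, some layer $i'$ has $\pi_{i'}\ne\pi_{i'+1}$. This layer consists of a single class and is not low.

Fix the two labels in a low layer $i$, which can be done in at most $N_{\ell'}^4$ ways. Apply \eqref{firstlast} with the order $1,3,4,2$. The factors of paths $1$ and $2$ are at most $1$. Both $P_3$ and $P_4$ contain $\{i,i'\}$, so the factors of paths $3$ and $4$ are at most $N_{\ell'}^{-3}$ by the definition of $U_{\ell'+1}$. Hence
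\[
\E|M_\ell^TM_{\ell'}|^2\lesssim N_{\ell'}^{-2}.
\]
Reversing the paths gives the same bound for $M_\ell M_{\ell'}^T$. Now \eqref{cotlar} and \eqref{maxlevel} yield $\E\norm M\lesssim1+\sum_{\ell<\ell'}N_{\ell'}^{-1/2}\lesssim1$.
\end{proof}

\subsection{Proof of Proposition \ref{global}}

By Lemma \ref{gauss}(b), we may replace $T$ by
\[
\E_gT^{(d)}=\sum_{\omega\text{ of order }d}(\E\partial_\omega T)\,g^1_{e_1}\cdots g^d_{e_d}\ \mathbf e_{x_1}\otimes\cdots\otimes\mathbf e_{x_r}.
\]
The \emph{shape} of $\omega$ records the colors of its edges and which ports carry equal vertices. There are $O(1)$ shapes, so we may restrict this sum to a single one.

Form the multigraph with edges $e_1,\dots,e_d$, and join a new vertex $*$ to $x_1,\dots,x_r$ by one edge for each leg. All degrees are even by \eqref{even}, so the component of $*$ has an Euler circuit. Cutting the circuit at $*$ gives $r/2$ trails, possibly of length zero, that join the legs in pairs. We choose them depending only on the shape. Call the edges of the other components \emph{detached}, and let $\omega'$ be $\omega$ with the detached edges deleted.

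Since $|R|$ is odd, an odd number of trails join a row leg to a column leg. List first the trails between two row legs, then the mixed trails in alternating directions, and then the trails between two column legs. We can arrange that the list begins at a row leg and ends at a column leg, and that each trail ends on the side where the next one begins. At each such junction, contract the two legs with a new independent standard Gaussian matrix.

If $A'$ is obtained from $A$ by contracting two row legs in this way, then $\E A'^TA'=A^TA$, where only the new matrix is integrated. For column legs, $\E A'A'^T=AA^T$. In both cases Jensen's inequality gives
\[
\norm A_{S_p}^p\le\E\norm{A'}_{S_p}^p,\qquad\norm A^2\le\E\norm{A'}^2.
\]
Using Lemma \ref{gauss}(a) for the operator norm, we see that it suffices to bound the matrix $M$ obtained after all the contractions.

The trails have now been joined into one path, and the Gaussian matrices on its steps are independent. Conditionally on the $g^l$ belonging to detached edges, $M$ has the form \eqref{pathsum}. The path $v=(v_0,\dots,v_h)$ determines $\omega'$, each $v_i$ accounts for two ports of $\omega'$, and
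\[
a(v)=\sum_{\text{detached edges}}\mathbf 1_{\{\omega\text{ has the given shape}\}}\,(\E\partial_\omega T)\prod_{l\text{ detached}}g^l_{e_l}.
\]
Let $I$ be the multiset of the entries of $v_P$. We claim that
\begin{equation}\label{coeff}
\norm{a_P(v_P)}_{L^p}\lesssim\norm{Z_T(I)}_{L^p}\qquad(p\ge1).
\end{equation}

In every term that contributes, $\omega'\succeq I$ and the detached edges avoid $I$. Consider the vector $G=(\E_I\partial_{\omega'}T)_{\omega'\succeq I}$, whose Euclidean norm is $Z_T(I)$. If there are $d'$ detached edges, then $a_P(v_P)$ is the norm of a partial sum of $\E_gG^{(d')}$. This partial sum is defined by prescribing the order of $\omega'$, the colors, the vertices at certain ports, and $O(1)$ equalities and inequalities between ports.

Prescriptions of the first three kinds are coordinate projections or conditional expectations, so they are contractions in $L^p$. For an equality, write $\mathbf 1_{\{u=u'\}}=\E\varepsilon_u\varepsilon_{u'}$ with independent random signs. Multiplying each term by the sign of the vertex at a given port only changes signs of coordinates or of independent Gaussian variables. It therefore preserves the law of the norm. So imposing an equality is a contraction, and imposing an inequality costs at most a factor $2$. Lemma \ref{gauss}(b) and Jensen's inequality now give \eqref{coeff}.

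The Schatten bound follows from Lemma \ref{path}, applied conditionally, and \eqref{coeff}. For the operator norm, Lemma \ref{path} gives $\E\norm M\lesssim\E Y$, where
\[
Y=\max_{P\ne\varnothing}\max_{v_P}p_I^{(|P|-1)/2}a_P(v_P).
\]
At most $Ci^h$ tuples $v_P$ have largest entry $i$. By \eqref{coeff} and Markov's inequality,
\[
\Prob(Y>C\theta t)\lesssim\sum_{i\ge1}i^h\,t^{-2\lceil\log(1+i)\rceil}\lesssim t^{-2}\qquad(t\ge e^{h+1}).
\]
Thus $\E Y\lesssim\theta$. \qed

\subsection{Proof of Proposition \ref{local}}

Up to now we have used only covariance. Here we use that $F$ has boundedly many monomials.

We may assume $|I|\le k+1$, since otherwise $Z_F(I)=0$. Let $U$ be the set of vertices of $I$, and let $W=[n]\setminus U$. Call an edge \emph{external} if both its endpoints lie in $W$, and let $z$ be the family of variables on external edges.

A \emph{pattern} $\kappa$ is an index of order at most $k$ in which each port is either occupied by a vertex of $U$ or left blank, and no edge has two blanks. There are $O(1)$ patterns. If $\kappa$ has $r$ blanks, let $\kappa(x)$ be the index obtained by filling them with $x\in W^r$, and put
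\[
T_\kappa=(\E_I\partial_{\kappa(x)}F)_{x\in W^r}.
\]
This is a covariant tensor in the variables $z$, with $r\le k+2$. Changing all the signs on $W$ shows that it vanishes unless $r$ is even.

Up to the order of differentiation, $Z_F(I)^2$ is the sum of the squared norms of all derivatives in $z$, including that of order zero, of the tensors $T_\kappa$ with $\kappa\succeq I$. Lemma \ref{gauss}(b) and Jensen's inequality therefore give
\begin{equation}\label{patterns}
\norm{Z_F(I)}_{L^p}\lesssim\sum_{\kappa\succeq I}\norm{T_\kappa}_{L^p},\qquad\norm{T_\kappa}_{L^2}\lesssim\sigma(I)\quad(\kappa\succeq I).
\end{equation}
We shall estimate $T_\kappa$ by Lemma \ref{gauss}(c). The next lemma reduces its gradient to sets of legs of odd size, to which Proposition \ref{global} applies.

\begin{lemma}\label{key}
Let $\kappa\succeq I$ have $r$ blanks, with $r$ even. For every value of $z$ and every external edge $e$, there are matrices $B_{e,R}$ acting on the legs in $R$, with $|B_{e,R}|\lesssim1$, such that
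\[
\Big|\partial_eT_\kappa-\sum_{R\subset[r],\ |R|\text{ odd}}(B_{e,R}\otimes\mathrm{Id})\,\partial_eT_\kappa\Big|^2\lesssim\sum_{u\in U}\sum_{\kappa'\succeq I+u}|\partial_eT_{\kappa'}|^2.
\]
\end{lemma}

We first finish the proof of the proposition. For tensors $S$ and $\Theta$,
\[
|\langle(B\otimes\mathrm{Id})S,\Theta\rangle|=|\Tr(BS^R(\Theta^R)^T)|\le|B|\,|S^R(\Theta^R)^T|.
\]
Put $Q_R=\sum_e(\partial_eT_\kappa^R)^T\partial_eT_\kappa^R$, the sum being over external edges. For $|\Theta|\le1$ we have $\sum_e|\partial_eT_\kappa^R(\Theta^R)^T|^2\le\norm{Q_R}$. Since $\E_{I+u}=\E_I$ for $u\in U$, Lemma \ref{key} gives
\[
\sup_{|\Theta|\le1}\sum_e\langle\partial_eT_\kappa,\Theta\rangle^2\lesssim\sum_{|R|\text{ odd}}\norm{Q_R}+\sum_{u\in U}Z_F(I+u)^2.
\]
With $A=(T_\kappa^R)^{(1)}$, we have $Q_R=\E_{g^1}A^TA$. By Jensen's inequality and Lemma \ref{gauss}(b),
\[
(\E\norm{Q_R}^{p/2})^{1/p}\lesssim(\E\norm{T_\kappa^R}_{S_p}^p)^{1/p}.
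\]
We bound the right side by Proposition \ref{global}, noting that $Z_{T_\kappa}(J)\le Z_F(I+J)$ for every multiset $J$ in $W$. Together with Lemma \ref{gauss}(c) and \eqref{patterns}, this yields
\[
\norm{Z_F(I)}_{L^p}\lesssim\sigma(I)+\sum_{j\ge1}p^{j/2}\Big(\sum_{|J|=j}\norm{Z_F(I+J)}_{L^p}^p\Big)^{1/p}.
\]
Proposition \ref{local} follows by downward induction on $|I|$. Indeed, $Z_F$ vanishes on multisets of size greater than $k+1$, and a multiset of bounded size splits into two parts in $O(1)$ ways. \qed

\begin{proof}[Proof of Lemma \ref{key}]
\textit{Step 1: bilinear forms.} The variables integrated by $\E_I$ consist of the scalars $g_{\alpha uu'}$ with $u,u'\in U$, and the $O(1)$ vectors $(g_{\alpha uw})_{w\in W}$ and $(g_{\alpha wu})_{w\in W}$ with $u\in U$. Denote these vectors by $y_1,y_2,\dots$.

Put $f=\xi^TF\xi'$. Here $\xi=\mathbf e_s$ if the first port of $\kappa$ is occupied by $s\in U$, and $\xi$ is a variable vector in $\R^W$ if that port is blank. The vector $\xi'$ is defined in the same way from the second port. We call the $y_i$, together with whichever of $\xi,\xi'$ are variable, the \emph{vector variables}.

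Multiply out the monomials of $F$ in blocks according to $[n]=U\sqcup W$. This expresses $f$ as a polynomial, with coefficients independent of $z$, in the scalars and in forms $\langle\eta,A\eta'\rangle$ of vector variables. Only $O(1)$ matrices $A$ occur. Each is a product of $O(1)$ factors, which are deterministic diagonal matrices or $W\times W$ blocks of the $X_\alpha$ and $X_\alpha^T$. Let $\mathcal A$ be the family of all products of at most $k+1$ of these matrices $A$ and their transposes. It has $O(1)$ members and is closed under transposition. By the Leibniz rule, $\partial_eA$ has rank $O(1)$ for each $A\in\mathcal A$.

Let $\Delta$ be the Laplacian in the scalars and the $y_i$, and let $\tilde f=\exp(\Delta/2)f$. This is the convolution of $f$ with the standard Gaussian measure in those variables. Hence the entries of $T_\kappa$ are partial derivatives of $\tilde f$ at the origin of the scalar and vector variables. Each blank corresponds to one derivative in a coordinate of a vector variable.

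The Laplacian in $y_i$ either merges two forms, multiplying their matrices, or replaces one form by a trace. Thus $\tilde f$ is a polynomial in the scalars and in forms with matrices from $\mathcal A$, with coefficients that may now depend on $z$. The same is true of $\partial_e\tilde f$ if we also allow the matrices $\partial_eA$.

\textit{Step 2: heights.} From now on $z$ is fixed. Define subspaces of $\R^W$ by
\[
K_0=\sum_{A\in\mathcal A}\operatorname{range}(\partial_eA),\qquad K_{i+1}=K_i+\sum_{A\in\mathcal A}AK_i.
\]
Then $\dim K_r=O(1)$. Choose an orthonormal basis of $\R^W$ that contains a basis of each $K_i$. The \emph{height} of a basis vector is the least $i$ such that it lies in $K_i$, or $\infty$ if there is none. We use this basis for all vector variables and all legs. This changes neither $\Delta$ nor the Euclidean norms.

Since $\mathcal A$ is closed under transposition, a nonzero entry of $A\in\mathcal A$ connects two heights that differ by at most one or are both infinite. A nonzero entry of $\partial_eA$ connects two heights equal to $0$. Each entry of $\partial_eT_\kappa$ has a multiset $H$ of $r$ heights, and it is a multiple of the coefficient of a monomial of $\partial_e\tilde f$. By Step 1, for a nonzero entry,
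\begin{equation}\label{pairs}
H\text{ splits into pairs that differ by at most one or are both infinite.}
\end{equation}

\textit{Step 3: entries with $0\notin H$.} By Step 1, each term of $\partial_ef$ contains a factor $\langle\eta,(\partial_eA)\eta'\rangle$. So $\partial_ef$ vanishes on the subspace where all coordinates of height $0$ of all vector variables vanish. Let $\Delta_0$ be the Laplacian in the coordinates of height $0$ of the $y_i$. The polynomial
\[
\exp(-\Delta_0/2)\,\partial_e\tilde f=\exp((\Delta-\Delta_0)/2)\,\partial_ef
\]
vanishes on the same subspace. Consequently, for every iterated partial derivative $\partial$ that involves no coordinate of height $0$,
\[
\partial\,\partial_e\tilde f(0)=-\sum_{1\le l\le k}\frac{(-1/2)^l}{l!}\,\partial\,\Delta_0^l\,\partial_e\tilde f(0).
\]
This expresses an entry of $\partial_eT_\kappa$ with $0\notin H$ as a combination, with bounded coefficients, of $O(1)$ entries of tensors $\partial_eT_{\kappa'}$. Each $\kappa'$ is obtained by appending $l\ge1$ pairs of identical edges to $\kappa$, so $\kappa'\succeq I+u$ for some $u\in U$. Deleting the appended legs recovers the position of the original entry. Hence the sum of the squares of the entries with $0\notin H$ is at most a constant times the right side of the inequality in the lemma.

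\textit{Step 4: entries with $0\in H$.} Call a multiset \emph{gapless} if its set of values is $\{0,1,\dots,i\}$ for some finite $i\ge0$. For an enumerated multiset $H$, let $H_R$ be the submultiset in the positions $R$. We construct a function $\varphi$ on multisets $Q$ of odd size less than $r$. It vanishes unless $Q+\{0\}$ is gapless, and it satisfies
\begin{equation}\label{triangular}
\sum_{|R|\text{ odd}}\varphi(H_R)=1\quad\text{for every gapless }H\text{ of even size at most }r.
\end{equation}
The map $Q\mapsto Q+\{0\}$ is a bijection from the unknowns to the equations. The equation for $H=Q+\{0\}$ contains $\varphi(Q)$ with a positive coefficient. Every other unknown in it belongs to a multiset that is smaller than $Q$, or has the same size and more zeros. The system is therefore triangular. It is finite and depends only on $r$, so it has a solution with $|\varphi|\lesssim1$.

The identity \eqref{triangular} extends to every $H$ that contains $0$ and satisfies \eqref{pairs}. To see this, let $i$ be the least positive integer missing from $H$, and let $H'$ consist of the elements of $H$ below $i$. Then $H'$ is gapless, and it has even size by \eqref{pairs}. Every submultiset of $H$ on which $\varphi$ is nonzero lies in $H'$, so the sums for $H$ and $H'$ agree.

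Let $B_{e,R}$ be the diagonal matrix that multiplies each basis tensor on the legs $R$ by the value of $\varphi$ at its heights. Its nonzero entries involve only basis vectors of $K_r$, so $|B_{e,R}|\lesssim1$. The operator $\mathrm{Id}-\sum_RB_{e,R}\otimes\mathrm{Id}$ annihilates the entries of $\partial_eT_\kappa$ with $0\in H$ and multiplies the others by bounded numbers. Step 3 completes the proof. When $r=0$ the sum over $R$ is empty, and Step 3 alone suffices.
\end{proof}

\section{Examples}\label{examples}

The formulas can often be shortened by grouping the multisets according to one of their vertices.

\begin{remark}\label{mark}
Consider a family of multisets of size $j+1$, each with a marked vertex. Suppose that $\sigma(I)\le\tau_v$ whenever $v$ is the marked vertex of $I$. Up to constants and the term $j=0$, this family contributes at most $\max_i\tau^*(i)\log^{j/2}(i+1)$ to \eqref{maineq} and at most $p^{j/2}\norm\tau_{\ell^p}$ to Theorem \ref{schatten}.

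Indeed, let $\lambda$ be the $i$th largest value of $\sigma$ in the family. If $\lambda\le\sigma_0^*(1)i^{-1/4}$, it is absorbed by the term $j=0$. Otherwise \eqref{mass} shows that at least $c\sqrt i$ vertices have $\tau_v\ge\lambda$. For the Schatten norm, \eqref{mass} bounds the sum of $\sigma(I)^p$ over the multisets marked at $v$ by $C\tau_v^{p-2}\sigma(v)^2$, and Young's inequality applies.
\end{remark}

\begin{exa}[Wishart-type matrices]
Let $F=XX^T-\E XX^T$. Label the rows $u,v$ and the columns $w$ of $X$ by disjoint sets, and put
\[
c_w^2=\sum_ub_{uw}^2,\qquad s_u^2=\sum_wb_{uw}^2c_w^2,\qquad\mu_u^2=\sum_wb_{uw}^4,\qquad\beta_u=\max_wb_{uw}^2.
\]
Only indices of order two contribute, and the nonzero parameters are
\begin{align*}
&\bullet\ \sigma(u)\asymp s_u,\qquad\sigma(w)\asymp c_w^2;\\
&\bullet\ \sigma(u,v)^2\asymp\sum_wb_{uw}^2b_{vw}^2,\qquad\sigma(u,w)\asymp|b_{uw}|c_w;\\
&\bullet\ \sigma(u,v,w)\asymp|b_{uw}b_{vw}|.
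\end{align*}
We have $\sigma(u,v)\lesssim\max(\mu_u,\mu_v)$ and $\sigma(u,v,w)\lesssim\max(\beta_u,\beta_v)$. Both bounds are attained for $u=v$ and a suitable $w$. Also $\sqrt t\,|b_{uw}|c_w\le\max(t\beta_u,c_w^2)$ for $t>0$. By Remark \ref{mark}, for every profile,
\[
\E\norm F\asymp\max_us_u+\sigma_C^2+\max_i\mu^*(i)\sqrt{\log(i+1)}+\max_i\beta^*(i)\log(i+1),
\]
and, for even $p$,
\[
(\E\Tr F^p)^{1/p}\asymp\norm s_{\ell^p}+\Big(\sum_wc_w^{2p}\Big)^{1/p}+\sqrt p\,\norm\mu_{\ell^p}+p\,\norm\beta_{\ell^p}.
\]
In the notation of \cite{Santos}, the first, third and fourth terms are $\sigma_p$, $\sqrt p\,\bar\sigma_p$ and $pb_p^2$. Thus the lower bound of \cite[Proposition 4.1]{Santos} becomes two-sided when $\sigma_C^2=\max_wc_w^2$ is replaced by the corresponding $\ell^p$ norm.
\end{exa}

\begin{exa}[Products]
Let $F=X_1\cdots X_k$ be a product of independent rectangular matrices, and let $B_\alpha=(b_{\alpha uv}^2)_{u,v}$. Take the $k+1$ index sets to be disjoint. Then $\sigma(I)$ vanishes unless $I=\{v_0,\dots,v_j\}$ consists of vertices from different index sets $i_0<\dots<i_j$. In that case
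\[
\sigma(I)^2=k!\,(\mathbf 1^TB_1\cdots B_{i_0})_{v_0}\Big[\prod_{l=1}^j(B_{i_{l-1}+1}\cdots B_{i_l})_{v_{l-1}v_l}\Big](B_{i_j+1}\cdots B_k\mathbf 1)_{v_j},
\]
where $\mathbf 1$ is the all-ones vector. So the norm of the product can be read from the partial products of the variance matrices.
\end{exa}

\begin{exa}[Commutators]
Let $X$ and $Y$ be independent symmetric Gaussian matrices with profiles $(a_{uv})$ and $(b_{uv})$, and let $F=XY-YX$. The diagonal of $F$ vanishes. For $s\ne t$, the products of Gaussian variables that occur in $F_{st}$ are distinct. Hence
\[
\sigma(I)^2\asymp\sum_{s\ne t}\ \sum_{u:\ \{s,u,t\}\supseteq I}a_{su}^2b_{ut}^2,
\]
with inclusion understood for multisets. The parameters discard exactly the closed walks $s\to u\to s$, which cancel in $F$ although they may dominate both $XY$ and $YX$.
\end{exa}

\begin{exa}[Many monomials]\label{manyterms}
Let $X$ have a single nonzero column $w$ with $N\ge2$ standard Gaussian entries $g_1,\dots,g_N$. Let $Y=g_0E_{ww}$, and put
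\[
F=\sum_{s=1}^NE_{ss}XYX^TE_{ss}=g_0\operatorname{diag}(g_1^2,\dots,g_N^2).
\]
Then $\E\norm F\asymp\log N$ while $\sigma(w)\ge\sqrt N$. So the constants in Theorem \ref{main} cannot depend on the degree alone.
\end{exa}

\section{Lower bounds}\label{lower}

We begin with a lemma on the growth of moments. Its last step is the classical lower bound for a chaos by partial suprema; see \cite{AG}.

\begin{lemma}\label{growth}
Let $G(y_1,\dots,y_r)$, $r\le k$, be a multilinear function of independent standard Gaussian vectors, with values in a Euclidean space. Suppose that $G$ is a sum of $O(1)$ terms, each the product of a vector-valued polynomial and $j$ scalar forms. Suppose that each form is linear in one variable or bilinear in two distinct variables. Then
\[
\norm G_{L^p}\gtrsim p^{j/2}\norm G_{L^2}\qquad(p\ge2).
\]
\end{lemma}

\begin{proof}
We construct a point $z$ near $y$ at which all the forms vanish. Given $z_1,\dots,z_{i-1}$, consider the forms whose last variable is $y_i$, and substitute $z_{i'}$ for their other variable $y_{i'}$, if any. Let $z_i$ be the orthogonal projection of $y_i$ onto the common kernel of the resulting linear forms, and let $\delta_i=y_i-z_i$. Conditionally on $y_1,\dots,y_{i-1}$, the vector $\delta_i$ is standard Gaussian in a subspace of dimension $O(1)$. In particular $\E|\delta_i|^{2k}\lesssim1$.

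The polynomial
\[
t\mapsto G(z+t\delta)=\sum_{R\subset[r]}(t-1)^{|R|}G(\delta_R,y_{R^c})
\]
is divisible by $t^j$. A polynomial of degree at most $r$ that is divisible by $t^j$ is determined linearly by its coefficients of $(t-1)^i$ with $i\ge j$. Evaluating at $t=1$ gives
\[
|G(y)|\lesssim\sum_{|R|\ge j}\Gamma_R\prod_{i\in R}|\delta_i|,\qquad\Gamma_R=\sup_{|x_i|\le1,\ i\in R}|G(x_R,y_{R^c})|.
\]
By Lemma \ref{gauss}(a) and H\"older's inequality, $\norm G_{L^2}\lesssim\norm G_{L^1}\lesssim\sum_{|R|\ge j}\norm{\Gamma_R}_{L^2}$.

A linear map $A$ into a normed space satisfies $\norm{Ag}_{L^p}\ge c\sqrt p\,\norm A$. Applying this to each variable in $R$ in turn gives $\norm G_{L^p}\gtrsim p^{|R|/2}\norm{\Gamma_R}_{L^p}$, and the lemma follows.
\end{proof}

We apply the lemma to parts of the matrix
\[
F^{(d)}=\sum_{\omega\text{ of order }d}\partial_\omega F(g)\,g^1_{e_1}\cdots g^d_{e_d}\,E_{st}.
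\]
Let $S$ be a nonempty set of port positions and let $x\in[n]^S$. Denote by $F_{S,x}$ the part of this sum in which the ports in $S$ are occupied by $x$. Let $\mathcal G$ be the $\sigma$-field generated by $g$ and by those $g^l$ whose edge has no port in $S$. Put $\Lambda_x^2=\E[\,|F_{S,x}|^2\mid\mathcal G]$.

\begin{lemma}\label{pieces}
Let $p\ge2$.
\begin{enumerate}
\item[(a)] $\E\max_x|F_{S,x}|\lesssim\E\norm F$ and $(\sum_x\E|F_{S,x}|^p)^{1/p}\lesssim(\E\norm F_{S_p}^p)^{1/p}$.
\item[(b)] If $|S|=2j+2$, then $\E[\,|F_{S,x}|^p\mid\mathcal G]^{1/p}\gtrsim p^{j/2}\Lambda_x$.
\item[(c)] If $1\le|I|\le k+1$, there are $d\le k$, $S$ and $x$ such that the entries of $x$ form the multiset $I+I$ and $\norm{\Lambda_x}_{L^2}\gtrsim\sigma(I)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $S$ contains $n_0$ of the two ports $s,t$, exactly one port of $n_1$ edges, and both ports of $n_2$ edges. By the Leibniz rule, $F_{S,x}$ is a sum of $O(1)$ products. Besides $\mathcal G$-measurable matrices, each product contains the following factors of rank at most one:
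\begin{itemize}
\item $n_1$ factors $\mathbf e_v\eta^T$ or $\eta\mathbf e_v^T$, where the vector $\eta$ is linear in the corresponding $g^l$;
\item $n_2$ factors $\zeta E_{uv}$, where the scalar $\zeta$ is linear in the corresponding $g^l$;
\item a leftmost factor $E_{ss}$ if the port $s$ is in $S$, and a rightmost factor $E_{tt}$ if the port $t$ is in $S$.
\end{itemize}
In particular $F_{S,x}$ has rank $O(1)$, so $|F_{S,x}|\lesssim\norm{F_{S,x}}$.

For (a), take independent random signs $\varepsilon^i_v$, with $i\in S$ and $v\in[n]$, and put
\[
F_\varepsilon=\sum_x\Big(\prod_{i\in S}\varepsilon^i_{x_i}\Big)F_{S,x}.
\]
The signs can be absorbed into the $g^l$ and into the rows and columns. So the singular values of $F_\varepsilon$ have the same law as those of $F^{(d)}$. Jensen's inequality gives $\max_x\norm{F_{S,x}}\le\E_\varepsilon\norm{F_\varepsilon}$. Repeated use of the Clarkson--McCarthy inequality $\norm A_{S_p}^p+\norm B_{S_p}^p\le\E_\varepsilon\norm{A+\varepsilon B}_{S_p}^p$ gives $\sum_x\norm{F_{S,x}}_{S_p}^p\le\E_\varepsilon\norm{F_\varepsilon}_{S_p}^p$. Part (a) now follows from Lemma \ref{gauss}(b).

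For (b), multiply out each product into a column vector, scalars and a row vector. The two outer vectors contain at most $2-n_0$ of the vectors $\eta$, and each scalar contains at most two. The number of scalar factors that are linear or bilinear forms in the $g^l$ is therefore at least
\[
n_2+\frac{n_1-(2-n_0)}2=\frac{|S|-2}2=j.
\]
Lemma \ref{growth} applies conditionally on $\mathcal G$.

For (c), note that
\[
\E\Lambda_x^2=\sum_{\omega:\ \omega_S=x}\E(\partial_\omega F)^2\ge\sum_{\omega:\ \omega_S=x}(\E\partial_\omega F)^2.
\]
Every $\omega\succeq I$ of order at most $k$ is counted by one of the $O(1)$ admissible triples $(d,S,x)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{schatten}]
For each $I$ of size $j+1$, take the triple given by Lemma \ref{pieces}(c). Different multisets give different triples. By part (b), $\E|F_{S,x}|^p\ge(cp^{j/2}\sigma(I))^p$. Sum over $I$, and apply part (a) to each of the $O(1)$ pairs $(d,S)$.
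\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{maineq}]
Lemma \ref{pieces}(a),(c) and Lemma \ref{gauss}(a) give $\E\norm F\gtrsim\sigma_0^*(1)$. Fix $j\ge1$ and $i$, and put $\lambda=\sigma_j^*(i)\le\sigma_0^*(1)$. We must show that $\E\norm F\gtrsim\lambda\log^{j/2}(i+1)$. This is already proved if $i=O(1)$ or if $\lambda\le\sigma_0^*(1)i^{-1/4}$.

In the remaining case, \eqref{mass} shows that each vertex lies in at most $C\sqrt i$ multisets of size $j+1$ with $\sigma(I)\ge\lambda$. There are at least $i$ such multisets, so we can greedily choose $N\gtrsim\sqrt i$ of them with disjoint supports. Keeping a fixed fraction, we may assume that Lemma \ref{pieces}(c) gives the same pair $(d,S)$ for all of them. The corresponding $N$ matrices $F_{S,x}$ use disjoint entries of each $g^l$ that has a port in $S$. They are therefore conditionally independent given $\mathcal G$.

Each $\Lambda_x$ is the Euclidean norm of a polynomial of degree at most $k$. By Lemma \ref{gauss}(a), $\Prob(\Lambda_x\ge c\lambda)\ge c$. Hence, with probability at least $c/2$, at least $cN/2$ of the chosen $x$ satisfy $\Lambda_x\ge c\lambda$. For these $x$, Lemma \ref{pieces}(b) and Lemma \ref{gauss}(a) give
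\[
\Prob\big(|F_{S,x}|\ge c'p^{j/2}\lambda\mid\mathcal G\big)\ge e^{-Cp}.
\]
Take $p=C^{-1}\log N$, which is at least $2$ when $i$ is large. By conditional independence, $\max_x|F_{S,x}|\gtrsim\lambda\log^{j/2}N$ with probability bounded below. Lemma \ref{pieces}(a) finishes the proof.
\end{proof}

\begin{proof}[Proof of \eqref{momenteq}]
Let $N=\lceil e^q\rceil$, and let $\hat F$ be the block diagonal matrix formed by $N$ independent copies of $F$. It is a polynomial of size $k$, and its nonzero parameters are those of $F$, each repeated $N$ times. By \eqref{maineq}, $\E\norm{\hat F}$ is comparable to the right side of \eqref{momenteq}.

Clearly $\E\norm{\hat F}\le(N\,\E\norm F^q)^{1/q}\lesssim(\E\norm F^q)^{1/q}$. Conversely, apply Lemma \ref{gauss}(a) with $p=\max(1,q/C)$. With probability bounded below, some copy has norm at least $\frac12(\E\norm F^p)^{1/p}\gtrsim(\E\norm F^q)^{1/q}$. Thus $\E\norm{\hat F}\asymp(\E\norm F^q)^{1/q}$.
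\end{proof}

\end{document}
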